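\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Random Dimension Reduction Is Matrix Loading]{Random Dimension Reduction of a Singular Sample Covariance Matrix Is Matrix Loading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A singular sample covariance matrix $K$ can be inverted by compressing it to a random subspace, inverting there, and averaging. For Haar distributed subspaces the result is known to be close to diagonal loading. For random subsets of the coordinates, which give the hybrid estimator of Tucci and Wang, no general formula was known. We prove that for $n$ Gaussian samples with an arbitrary covariance matrix, in any dimension, the average is close to $(K+\Lambda)^{-1}$, where $\Lambda$ is non--random and in general not diagonal. The same holds for every compression with independent rows. After whitening, the error is $O(1)$ in the unnormalized Frobenius norm and $O(n^{-1/4}\sqrt{\log n})$ in the operator norm. Both rates are optimal, up to the logarithm. We also find a necessary and sufficient condition for random permutations and Haar matrices to give the same estimator, compute the estimation and prediction risks, and show how to choose the parameters from the data.
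\end{abstract}

\maketitle

\section{Introduction}

Beamformers, linear predictors and minimum variance portfolios are all computed from the inverse of a covariance matrix. In each of these applications it is common to have fewer observations than variables. Let $x_1,\ldots,x_n\in\R^m$ be independent samples from $N(0,\Sigma)$, with $\Sigma$ positive definite, and let
\[
K=\frac1n\sum_{i=1}^n x_ix_i^T .
\]
When $n<m$ this matrix has no inverse. The usual remedy is \emph{diagonal loading}, which estimates $\Sigma^{-1}$ by a multiple of $(K+\gamma I)^{-1}$; see \cite{LW} for the choice of $\gamma$.

Marzetta, Tucci and Simon \cite{MTS} proposed another remedy. Choose $p<n$ and a random $p\times m$ matrix $\Phi$ of rank $p$, independent of the data, and set
\begin{equation}\label{eq:def}
\tilde K=\E_\Phi\big(\Phi^T(\Phi K\Phi^T)^{-1}\Phi\big).
\end{equation}
If $\Phi$ is Haar distributed on the Stiefel manifold (the real one, in this paper), then $\tilde K$ is their estimator $\mathrm{invcov}_p(K)$. Tucci and Wang \cite{TW} took instead the first $p$ rows of a random permutation matrix. The permutation $\sigma$ is drawn from the Ewens measure, which gives it a weight proportional to $\theta^{\#\mathrm{cycles}(\sigma)}$. The result is their \emph{hybrid estimator} $\tilde K_{\theta,m,p}$, an average of the inverses of the $p\times p$ principal submatrices of $K$. Their motivation was that random permutations should behave like Haar matrices. They treated diagonal $K$ and gave a recursion in $p$. They left open the form of the estimator in general, its performance, and the choice of $p$ and $\theta$. For $\theta=1$ the same operator underlies the least squares version of the random subspace method \cite{Ho}, known in econometrics as complete subset regression \cite{EGT}.

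Since then, \eqref{eq:def} has been identified with diagonal loading in several situations. This was done for matrices $\Phi$ with independent entries in \cite{DLLM,LPJBT}, and for matrices that are asymptotically free from $K$ by Patil and LeJeune \cite{PL}. There is also an exact formula when the coordinates are sampled from a determinantal law that depends on $K$ \cite{MDK}. Uniformly sampled coordinates, however, are in general not free from $K$. For them, LeJeune, Javadi and Baraniuk \cite{LJB} computed the prediction risk when $\Sigma=I$, and Ruben and Pehlevan \cite{RP} studied correlated variables by the replica method. We know of no result that identifies the matrix $\tilde K$ for a general $\Sigma$ without a freeness assumption.

In this paper we show that $\tilde K$ is still a loading, provided that one allows the loading to be a matrix. Let $\tilde\Sigma$ be the average \eqref{eq:def} with $\Sigma$ in place of $K$, and put
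\begin{equation}\label{eq:Lambda}
\Lambda=\Big(1-\frac pn\Big)\big(\tilde\Sigma^{-1}-\Sigma\big).
\end{equation}
This matrix is non--random and non--negative definite. After some preparation in Section \ref{sec:prelim}, we prove in Section \ref{sec:main} that for $p\le(1-\varepsilon)n$
\[
\E\,\big\|\Sigma^{1/2}\big(\tilde K_{\theta,m,p}-(K+\Lambda)^{-1}\big)\Sigma^{1/2}\big\|\le C\,n^{-1/4}\sqrt{\log n},
\]
where $C$ depends only on $\varepsilon$. There is no assumption on $\Sigma$, $m$ or $\theta$. The same bound holds for every $\Phi$ with independent rows, whatever their laws. We obtain the optimal order of the error in every Schatten norm of even index, and we show that the exponent $1/4$ cannot be improved. Thus the estimator performs linear shrinkage towards a target that depends on the unknown $\Sigma$ and is essentially free of sampling noise. The result is in the spirit of Biane's theorem \cite{Biane} that a free conditional expectation of a resolvent is a resolvent. The proof uses Gaussian integration by parts in high moments, a standard tool of random matrix theory. The point is that every leading term turns out to be a covariance with respect to $\Phi$.

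In Section \ref{sec:haar} we decide when $\Lambda$ can be replaced by a diagonal matrix. This gives a necessary and sufficient condition for the hybrid estimator to agree with $\mathrm{invcov}_p(K)$. Among stationary processes with spectral density bounded above and below, the two can agree only for white noise. In Section \ref{sec:perf} we compute the risk of $\tilde K$, both as an estimate of $\Sigma^{-1}$ and in linear prediction, and we give a rule for choosing the parameters. The second moments that we need are computed in Appendix \ref{app}.

{\bf Notation:} We write $\|M\|_r$ for the Schatten $r$--norm, $\|M\|=\|M\|_\infty$ for the operator norm, and $\|M\|_{NF}=\|M\|_2/\sqrt m$. Moment norms of random variables are written $\|\cdot\|_{L^r}$. We fix $\varepsilon\in(0,1)$ and assume throughout that
\[
1\le p\le m,\qquad \kappa:=1-p/n\ge\varepsilon .
\]
The positive constants $C$, $c$ and those in $O(\cdot)$ depend only on $\varepsilon$, and we assume $n\ge C$. For matrices, $O(\cdot)$ refers to the operator norm. We also assume that the rows of $\Phi$ do not almost surely lie in a fixed hyperplane, so that $\tilde\Sigma$ is invertible.

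\section{Some Properties of the Compressed Inverses}\label{sec:prelim}

\subsection{Preliminaries on loaded Wishart matrices}
Write $K=\Sigma^{1/2}W\Sigma^{1/2}$, where $W=XX^T$ and $X$ is an $m\times n$ matrix with independent $N(0,1/n)$ entries. Let $\mathcal B$ be the set of symmetric matrices $B$ with $0\preceq B\preceq I$ and $\Tr B=p$. For $B\in\mathcal B$ define
\[
Q_B=B^{1/2}WB^{1/2}+\kappa(I-B),\qquad G_B=B^{1/2}Q_B^{-1}B^{1/2}.
\]
This family contains both the compressed inverses and the loaded ones. If $B$ is a projection, then $G_B$ is the inverse of the compression of $W$ to the range of $B$. If $B$ is invertible, then $G_B=(W+\kappa(B^{-1}-I))^{-1}$.

Let $P$ be the orthogonal projection onto the range of $\Sigma^{1/2}\Phi^T$, let $\mu$ be its law, and let
\[
A=\int P\,d\mu=\Sigma^{1/2}\tilde\Sigma\,\Sigma^{1/2}\in\mathcal B .
\]
Then $\Sigma^{1/2}\tilde K\Sigma^{1/2}=\int G_P\,d\mu$ and $\Sigma^{1/2}(K+\Lambda)^{-1}\Sigma^{1/2}=G_A$. The error that we want to bound is therefore
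\begin{equation}\label{eq:D}
D:=\Sigma^{1/2}\big(\tilde K-(K+\Lambda)^{-1}\big)\Sigma^{1/2}=\int G_B\,d\nu(B),\qquad \nu:=\mu-\delta_A .
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:basic}
\kappa G_B=B-B(W-\kappa)G_B,\qquad dG_B=-G_B\,(dW)\,G_B .
\end{equation}
The first identity and its transpose give, for $B,B'\in\mathcal B$,
\begin{equation}\label{eq:diff}
\kappa(G_B-G_{B'})=\big(I-G_{B'}(W-\kappa)\big)(B-B')\big(I-(W-\kappa)G_B\big).
\end{equation}

\begin{lemma}\label{lem:norm}
For $B\in\mathcal B$ let $\rho_B=1+\|Q_B^{-1}\|+\|B^{1/2}X\|$. Then $\|\rho_B\|_{L^r}\le C$ for $r\le cn$.
\end{lemma}

\begin{proof}
Chevet's inequality gives $\E\|B^{1/2}X\|\le1+\sqrt{p/n}$, and Gaussian concentration bounds the higher moments. Let $\Pi$ be the spectral projection of $B$ for $(1-\varepsilon/2,1]$. Its rank $d$ is at most $p/(1-\varepsilon/2)\le(1-\varepsilon/2)n$. Let $s$ be the smallest singular value of $\Pi X$, viewed as a $d\times n$ matrix, with $s=1$ if $d=0$. By \cite[Proposition 10.4]{HMT},
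\[
\mathbb P\Big(\frac1s\ge\frac{en}{n-d+1}\,u\Big)\le u^{-(n-d)}\qquad(u\ge1),
\]
so $\|1/s\|_{L^r}\le C$ for $r\le cn$. For a vector $v$, put $v_1=\Pi v$ and $v_2=v-v_1$. Then $|v_2|^2\le2\varepsilon^{-2}v^TQ_Bv$, and
\[
s|v_1|/\sqrt2\le|X^TB^{1/2}v_1|\le(v^TQ_Bv)^{1/2}+\|B^{1/2}X\|\,|v_2| .
\]
This bounds $\|Q_B^{-1}\|$ by a polynomial in $1/s$ and $\|B^{1/2}X\|$.
\end{proof}

We call a random variable \emph{tame} if it is bounded by a fixed polynomial in a bounded number of the $\rho_B$, or by an average of such polynomials over non--random choices of the matrices $B$. Tame variables have bounded $L^r$ norms for $r\le cn$. The norm of $X$ is not tame when $m\gg n$. However, the norms of $G_B$, $G_BX$ and $X^TG_BX$ are tame, and so is $\|\Pi X\|$ for any non--random projection $\Pi$ of rank at most $p$. Also $\|G_B\|_r\le\rho_B\,p^{1/r}$.

Let $f$ be the trace of a product of a bounded number of factors of the forms $B$, $G_B$, $\Pi$ and $W$, in which no $W$ is cyclically adjacent to a $W$. By \eqref{eq:basic}, the gradient $\nabla_Xf$ is an $m\times n$ matrix with tame operator norm. Its Frobenius norm is at most $\sqrt n$ times larger. The Gaussian Poincar\'e inequality in $L^r$ therefore gives
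\begin{equation}\label{eq:poinc}
\|f-\E f\|_{L^r}\le C\sqrt{r/n}\;\big\|\,\|\nabla_Xf\|_2\big\|_{L^r}\le C\sqrt r\qquad(2\le r\le cn).
\end{equation}

Next, let $F$ be a matrix function of $W$ with differential $dF=\sum F'\,(dW)\,F''$. Gaussian integration by parts gives the Stein--Haff identity \cite{Haff} in the form
\begin{equation}\label{eq:stein}
\E\,WF=\E F+\frac1n\,\E\sum\big((\Tr F')\,WF''+WF'^{\,T}F''\big).
\end{equation}
Both tools apply to our functions. They are rational in $X$, almost every coordinate line misses their poles, and Lemma \ref{lem:norm} provides the integrability.

Put $e_B=\kappa(1+n^{-1}\Tr G_B)-1$. If $dY=\sum Y'\,(dW)\,Y''$, then \eqref{eq:stein} with $F=G_BY$, multiplied by $\kappa$, becomes
\begin{equation}\label{eq:loop}
\begin{split}
\E\,(W-\kappa)G_BY={}&\frac\kappa n\,\E\sum\big(\Tr(G_BY')\,WY''+WY'^{\,T}G_BY''\big)\\
&-\E\,W\Big(e_B+\frac\kappa nG_B\Big)G_BY .
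\end{split}
\end{equation}

\begin{lemma}\label{lem:one}
For $B\in\mathcal B$ and $2\le r\le cn$ we have $\|e_B\|_{L^r}\le C\sqrt r/n$. Moreover,
\[
\kappa\,\E G_B=B+O(1/n),\qquad \E\,WG_B=B+O(1/n).
\]
\end{lemma}

\begin{proof}
Let $\kappa'=(1+n^{-1}\E\Tr G_B)^{-1}\in[c,1]$. By \eqref{eq:poinc}, the first claim follows once we show that $\kappa'=\kappa+O(1/n)$. From \eqref{eq:stein} with $F=G_B$ and from \eqref{eq:poinc},
\[
B\,\E\,WG_B=\kappa'B\,\E G_B+B^{1/2}O(1/n)B^{1/2}.
\]
By \eqref{eq:basic} this says that $(\kappa(I-B)+\kappa'B)\,\E G_B=B+B^{1/2}O(1/n)B^{1/2}$. Solve for $\E G_B$ and use $\kappa'\,\E\Tr G_B/n=1-\kappa'$. If $b_i$ are the eigenvalues of $B$, we get
\[
\kappa'+\frac1n\sum_i\frac{\kappa'b_i}{\kappa(1-b_i)+\kappa'b_i}=1+O(1/n).
\]
As a function of $\kappa'>0$, the left side has slope at least $1$ and equals $1$ at $\kappa$. This proves the first claim.

Now take $Y=I$ in \eqref{eq:loop} and test against non--random unit vectors. This gives $\E(W-\kappa)G_B=O(1/n)$, and the other two claims follow from \eqref{eq:basic}.
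\end{proof}

\subsection{Random subspaces built in $N$ steps}
We say that $\Phi$ is \emph{built in $N$ steps} if its row space is a function of $N$ independent random variables, with the following property. When one of the variables is resampled, the old and the new row spaces almost surely share a subspace of dimension $p-1$.

A matrix of rank $p$ with independent rows is built in $p$ steps. This includes the Haar measure, because \eqref{eq:def} depends only on the row space and we may take Gaussian rows.

\begin{lemma}\label{lem:ewens}
For every $\theta>0$, the matrix $\Phi$ of the hybrid estimator is built in $p$ steps.
\end{lemma}

\begin{proof}
Every permutation is uniquely a product $\sigma=\tau_1\cdots\tau_m$ with $\tau_i=(i\ j_i)$ and $j_i\ge i$. Its number of cycles is the number of $i$ with $j_i=i$. So the $j_i$ are independent under the Ewens measure; this is the classical Chinese restaurant construction. The row space of $\Phi$ is spanned by the coordinate vectors indexed by $\sigma([p])=\tau_1\cdots\tau_p([p])$, where $[p]=\{1,\ldots,p\}$. For $i\le p$ the set $S=\tau_{i+1}\cdots\tau_p([p])$ contains $i$, and $\tau_i(S)\supset S\setminus\{i\}$ for every value of $j_i$.
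\end{proof}

Let $\mathbf X=[\,I_m\ \ X\,]$. In the next lemma $X$ is fixed and only $P$ is random.

\begin{lemma}\label{lem:var}
Suppose that $\Phi$ is built in $N$ steps. Let $\Psi(P)$ be either $G_P$ or $\mathbf X^TP\mathbf X$, and let $\omega^2=\int\|\Psi(P)\|^2d\mu$. For every matrix $M$ that does not depend on $P$ and every $u\in[1,\infty]$,
\[
\big(\Var_\mu\Tr(M\Psi(P))\big)^{1/2}\le C\omega\,N^{(1-1/u)/2}\,\|M\|_u .
\]
\end{lemma}

\begin{proof}
The case $u=1$ follows from $|\Tr M\Psi|\le\|M\|_1\|\Psi\|$. Enlarging a subspace by one dimension changes either version of $\Psi$ by a matrix of rank at most one. So resampling one variable changes $\Psi$ by a matrix of rank at most two, and the Efron--Stein inequality gives the case $u=\infty$. In general, split the singular values of $M$ at the level $s=N^{-1/(2u)}\|M\|_u$. The upper part has trace norm at most $s^{1-u}\|M\|_u^u$, and the lower part has operator norm at most $s$. Apply the two cases to the two parts.
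\end{proof}

\section{The Hybrid Method as a Matrix Loading}\label{sec:main}

\subsection{The main theorem}
Recall the error matrix $D$ from \eqref{eq:D}.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be any positive definite matrix of any size $m$, and let $\Lambda$ be as in \eqref{eq:Lambda}. Suppose that $\Phi$ is built in $N$ steps, where $p\le N\le n^2$. Then for every even $r$ with $2\le r\le cn$,
\[
\big(\E\|D\|_r^r\big)^{1/r}\le C\sqrt{\frac rn}\;N^{\frac14+\frac1{2r}} .
\]
In particular, for $\tilde K_{\theta,m,p}$, for $\mathrm{invcov}_p(K)$, and for every $\Phi$ with independent rows,
\[
\E\|D\|_2^2\le\frac{Cp}{n},\qquad \E\|D\|^2\le\frac{C\sqrt p\,\log(2p)}{n}.
\]
\end{theorem}

\begin{remark}
The mean of the main term $G_A$ is close to $A/\kappa$, and $\|A\|_2^2\ge p^2/m$. So for $N=p$ the relative error in the Frobenius norm is $O(\sqrt{m/(np)})$.

For the hybrid estimator, suppose in addition that $p\ge\varepsilon m$, $\theta\le m/\varepsilon$ and $\varepsilon I\preceq\Sigma\preceq I/\varepsilon$. Then $\tilde\Sigma\succeq cI$, so $\|K+\Lambda\|\le C$ with probability tending to one, and the theorem gives
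\[
\big\|\tilde K_{\theta,m,p}^{-1}-K-\Lambda\big\|\to0\quad\text{in probability.}
\]
Thus $\Lambda$ is estimated consistently in operator norm, even when $K$ is singular.
\end{remark}

\begin{remark}
Let $\theta=1$. If $\Sigma$ is diagonal, then $\Lambda=\kappa(m/p-1)\Sigma$, and the target is the true covariance matrix. For the power Toeplitz matrix $\Sigma_{ij}=\alpha^{|i-j|}$ considered in \cite{TW}, every principal submatrix has a tridiagonal inverse. If $p/m\to q$, it follows that away from the boundary
\[
\tilde\Sigma_{i,i+l}\to-\frac{q^2(1-q)^{l-1}\alpha^l}{1-\alpha^{2l}}\quad(l\ge1),\qquad
\tilde\Sigma_{ii}\to q+2q^2\sum_{l\ge1}\frac{(1-q)^{l-1}\alpha^{2l}}{1-\alpha^{2l}} .
\]
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\delta=\sqrt{r/n}\,N^{1/4+1/(2r)}$ and $L=I-G_A(W-\kappa)$. Take $B=P$ and $B'=A$ in \eqref{eq:diff} and integrate. Since $\int(P-A)\,d\mu=0$, we get $\kappa D=-L\int(P-A)(W-\kappa)G_P\,d\mu$. Therefore
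\begin{equation}\label{eq:start}
\kappa\,\E\|D\|_r^r=-\int\E\Tr\big((W-\kappa)G_PY\big)\,d\mu(P),\qquad Y=D^{r-1}L(P-A).
\end{equation}
We apply \eqref{eq:loop} with $B=P$. By \eqref{eq:basic}, $dD=-\int G_B(dW)G_B\,d\nu(B)$ and $dL=-G_A(dW)L$. So $dY$ has terms of two types:
\begin{align*}
\text{(I)}\quad&Y'=-D^jG_B,&Y''&=G_BD^{r-2-j}L(P-A),\\
\text{(II)}\quad&Y'=-D^{r-1}G_A,&Y''&=L(P-A).
\end{align*}
Type (I) is summed over $0\le j\le r-2$ and integrated against $\nu(dB)$, which has total variation at most $2$.

To avoid the norm of $X$ we use the factorizations
\[
L=[\,I+\kappa G_A,\ -G_AX\,]\,\mathbf X^T,\qquad X^TL=[\,\kappa X^TG_A,\ I_n-X^TG_AX\,]\,\mathbf X^T .
\]
The bracketed matrices have tame norms. Also $X=\mathbf X\binom{0}{I_n}$ and $\|\mathbf X^TB\mathbf X\|\le\rho_B^2$. In particular $\|L(P-A)X\|$ is tame. Below, $\Omega$ denotes a random variable with $\|\Omega\|_{L^r}\le C$, which may change from line to line.

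\emph{The products of two traces.} Consider $\int\Tr(G_PY')\Tr(WY'')\,d\mu(P)$. The matrix $Y'$ does not depend on $P$, and the second trace has $\mu$--mean zero. So this integral is a covariance, and it is bounded by the product of two standard deviations.

For type (I) we have $\|Y'\|_{r/j}\le\rho_B\|D\|_r^j$, with the convention $r/0=\infty$. Put $i=r-2-j$. The first factorization gives
\[
\Tr(WY'')=\Tr\big(X^TG_BD^iL(P-A)X\big)=\Tr\big(M\,\mathbf X^T(P-A)\mathbf X\big),
\]
where $M$ does not depend on $P$ and $\|M\|_{r/i}$ is at most a tame multiple of $\|D\|_r^i$. Apply Lemma \ref{lem:var} to both traces. The powers of $N$ add up to
\[
\frac12\Big(1-\frac jr\Big)+\frac12\Big(1-\frac ir\Big)=\frac12+\frac1r .
\]
Hence the terms of type (I) contribute to \eqref{eq:start} at most
\[
\frac rn\,N^{\frac12+\frac1r}\,\E\big(\Omega\|D\|_r^{r-2}\big)=\delta^2\,\E\big(\Omega\|D\|_r^{r-2}\big).
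\]
For type (II) use $u=r/(r-1)$ for the first trace. For the second use $u=\infty$ and the factorization of $X^TL$. The contribution is at most $n^{-1}N^{1/2+1/(2r)}\,\E(\Omega\|D\|_r^{r-1})$. The prefactor is at most $\delta$, because $N\le n^2$.

\emph{The single traces.} For type (I), H\"older's inequality for Schatten norms gives
\[
|\Tr(WY'^{\,T}G_PY'')|\le\|X^TG_B\|\,\|G_B\|\,\|L(P-A)X\|\,\|G_P\|_{r/2}\,\|D\|_r^{r-2}.
\]
Since $\|G_P\|_{r/2}\le\rho_P\,p^{2/r}$ and $p^{2/r}\le N^{1/2+1/r}$, these terms again contribute at most $\delta^2\,\E(\Omega\|D\|_r^{r-2})$.

The single trace of type (II) and the last term of \eqref{eq:loop} each contain $D^{r-1}$, multiplied by a matrix of rank at most $p$ and tame norm. Their coefficients are $\kappa/n$ or $e_P$. By Lemma \ref{lem:one} they contribute at most $\sqrt r\,n^{-1}p^{1/r}\,\E(\Omega\|D\|_r^{r-1})$, and this prefactor is also at most $\delta$.

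Let $x=(\E\|D\|_r^r)^{1/r}$, which is finite by Lemma \ref{lem:norm}. Collecting the terms and using H\"older's inequality, we obtain $x^r\le C\delta^2x^{r-2}+C\delta x^{r-1}$. Hence $x\le C\delta$. The last two bounds of the theorem follow from Lemma \ref{lem:ewens}, with $r=2$ and $r=2\lceil\log(2p)\rceil$.
\end{proof}

\subsection{Optimality}
The rates in Theorem \ref{thm:main} are attained by uniform permutations.

\begin{theorem}\label{thm:lower}
Let $\theta=1$, $p\ge C$ and $m\ge2p$. There is a positive definite $\Sigma$ for which the hybrid estimator satisfies
\[
\big(\E\|D\|_r^2\big)^{1/2}\ge c\,n^{-1/2}p^{\frac14+\frac1{2r}}\qquad\text{for all }r\in[2,\infty].
\]
\end{theorem}

\begin{proof}
Let $\Pi$ be a projection of rank $k=\lfloor\sqrt p\rfloor$. By \eqref{eq:stein} with $F=\Pi G_B\Pi$,
\[
\E\Tr\big(G_B\Pi(W-I)\Pi\big)=-\frac1n\E\Big(\Tr(\Pi G_B)\Tr(\Pi WG_B)+\Tr(WG_B\Pi G_B\Pi)\Big).
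\]
By Lemma \ref{lem:one} and \eqref{eq:poinc}, this is $-(\Tr\Pi B)^2/(\kappa n)+O(k/n)$. Integrating against $\nu$,
\[
\E\Tr\big(D\,\Pi(W-I)\Pi\big)=-\frac{\Var_\mu(\Tr\Pi P)}{\kappa n}+O(k/n).
\]
The matrix $\Pi(W-I)\Pi$ has rank at most $k$, and its operator norm is $O(\sqrt{k/n})$ in $L^2$. So the left side is at most $Ck^{1-1/r}\sqrt{k/n}\,(\E\|D\|_r^2)^{1/2}$ in absolute value. It is now enough to find $\Sigma$ and $\Pi$ with $\Var_\mu(\Tr\Pi P)\ge ck^2$.

Let $d=\lfloor p/2\rfloor$ and $\Sigma=\Sigma_1\oplus I$, where $\Sigma_1$ has size $\lfloor m/2\rfloor$. Choose an eigenvector matrix for $\Sigma_1$ all of whose minors are non--zero. Let $\Sigma_1^{1/2}$ have the eigenvalue $1$ on a space $E_1$ of dimension $d$, the eigenvalue $\eta$ on a space $E_2$ of dimension $k$, and the eigenvalue $\eta^2$ on the rest. Let $\Pi$ project onto $E_2$. Let $V$ be the span of the sampled coordinate vectors in the first block, let $l=\dim V$, and let $\eta\to0$.

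If $l\le d$, then $V$ projects injectively into $E_1$. So $\Sigma^{1/2}V$ tends to a subspace of $E_1$, and $\Tr\Pi P\to0$. If $l\ge d+k$, then for each $f\in E_2$ there is $v\in V$ whose projection onto $E_1\oplus E_2$ is $f$. Then $\eta^{-1}\Sigma^{1/2}v\to f$, and so $\Tr\Pi P\to k$. The variable $l$ is hypergeometric, with mean $p/2+O(1)$ and variance of order $p$. By the central limit theorem both events have probability at least $c$. Any sufficiently small $\eta$ will therefore do.
\end{proof}

Some hypothesis on $\Phi$ is needed in Theorem \ref{thm:main}. In the Frobenius norm we can say exactly which one.

\begin{theorem}\label{thm:general}
Let $\Phi$ have any law, and let
\[
v=\iint\big(\Tr\,(P-A)(P'-A)\big)^2\,d\mu(P)\,d\mu(P').
\]
Then $v/n-C\le\E\|D\|_2^2\le Cv/n+C$.
\end{theorem}

\begin{proof}
Integrate formula \eqref{eq:A1} of the appendix against $\nu\otimes\nu$, and expand the function $\varphi$ that appears there in a power series. This gives
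\[
\kappa^2\,\E\|D\|_2^2=\sum_{j\ge1}\frac{v_j}{n^{j-1}}+O(1),\qquad v_j=\Big\|\int P^{\otimes j}d\mu-A^{\otimes j}\Big\|_2^2 .
\]
Here $v_1=0$ and $v_2=v$, which proves the lower bound. For the upper bound, telescope $P^{\otimes j}-A^{\otimes j}$ twice. Up to terms of mean zero we get $\binom j2$ tensor products. Each has two factors $P-A$, and its other factors are $A$ or $P$. Since $0\le\Tr BB'\le p$ on $\mathcal B$, the mean of each product has squared norm at most $p^{j-2}v$. So $v_j\le\binom j2^2p^{j-2}v$, and the series converges because $p/n\le1-\varepsilon$.
\end{proof}

\section{The Ewens Measure versus the Haar Measure}\label{sec:haar}

We now ask when the hybrid estimator is a diagonal loading. By \cite[Theorem 4.1]{TW}, the coordinate $i$ is sampled with probability
\[
q_i=\frac{\theta+p-1}{\theta+m-1}\quad(i\le p),\qquad q_i=\frac{p}{\theta+m-1}\quad(i>p).
\]

\begin{theorem}\label{thm:haar}
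Let $m\to\infty$ with $\varepsilon m\le p\le(1-\varepsilon)\min(m,n)$ and $\theta\le m/\varepsilon$. Let $\Sigma$ and a diagonal matrix $\Gamma$ have their eigenvalues in $[\varepsilon,1/\varepsilon]$, and suppose that $H=\Sigma(\Sigma+\Gamma)^{-1}$ has trace $p$. Then
\begin{equation}\label{eq:a}
\E\big\|\tilde K_{\theta,m,p}-(K+\kappa\Gamma)^{-1}\big\|_{NF}^2\to0
\end{equation}
if and only if
\begin{equation}\label{eq:b}
\frac1m\sum_{i,j=1}^m\big(H_{ij}-q_i\delta_{ij}\big)^4\to0 .
\end{equation}
If $\Gamma=\gamma I$, then \eqref{eq:b} is also equivalent to $\E\|\tilde K_{\theta,m,p}-\mathrm{invcov}_p(K)\|_{NF}^2\to0$.
\end{theorem}

\begin{remark}
There is always a diagonal $\Gamma$ with $H_{ii}=q_i$ for all $i$. One takes $\Gamma=\diag(e^{u_i})$, where $u$ minimizes $\log\det(\Sigma+\diag(e^{u_i}))-\sum_i(1-q_i)u_i$. This choice is the analogue of the coherent potential approximation of solid state physics \cite{Soven}. For it, \eqref{eq:b} concerns only the off--diagonal entries of $H$. Small entries are a familiar sufficient condition for asymptotic freeness \cite{AF}. Here the condition involves a single matrix, and it is also necessary.
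\end{remark}

\begin{remark}
Let $\theta=1$ and $\Gamma=\gamma I$. If the eigenvectors of $\Sigma$ are Haar distributed, then \eqref{eq:b} holds almost surely. Suppose instead that $\Sigma$ is Toeplitz, with a fixed spectral density $f$ bounded above and below. Then $H$ is asymptotically the Toeplitz matrix of $f/(f+\gamma)$ in the norm $\|\cdot\|_{NF}$, so \eqref{eq:b} fails unless $f$ is constant. In particular it fails for every power Toeplitz matrix with $0<\alpha<1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:haar}]
The hybrid estimator commutes with rescaling the coordinates, so we may assume that $\Gamma=I$. Then $H\in\mathcal B$ and $\Sigma^{1/2}(K+\kappa I)^{-1}\Sigma^{1/2}=G_H$. The eigenvalues of $H$ and the numbers $q_i$ lie in $[c,1-c]$.

\emph{Step 1: removing the data.} We claim that \eqref{eq:a} is equivalent to $\|A-H\|_{NF}\to0$. If \eqref{eq:a} holds, take expectations and use Lemma \ref{lem:one}. For the converse, use Theorem \ref{thm:main} and \eqref{eq:diff}; here $\|X\|$ has bounded moments, because $m\le Cn$.

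The same equivalence holds for Haar matrices, and for them $\|A-H\|_{NF}\to0$ is known \cite{LPJBT}. We recall the reason. Diagonalize $\Sigma$, with eigenvalues $\lambda_i$, and take $\Phi$ Gaussian with columns $\phi_i$. By symmetry $A$ is diagonal, and
\[
A_{ii}=\E\frac{\lambda_iu_i}{1+\lambda_iu_i},\qquad u_i=\phi_i^T\Big(\sum_{j\ne i}\lambda_j\phi_j\phi_j^T\Big)^{-1}\phi_i .
\]
The $u_i$ concentrate around a common value, and $\Tr A=\Tr H$ forces this value to tend to $1$. So the last assertion of the theorem follows from the first.

\emph{Step 2: independent sampling.} For $S\subset[m]$, let $P_S$ project onto $\Sigma^{1/2}\R^S$. Then $\|P_S-P_{S'}\|_2^2\le|S\triangle S'|$. The law of $\sigma([p])$ is invariant under permutations of $[p]$ and of its complement. By Lemma \ref{lem:ewens} and the Efron--Stein inequality, the number of its points in each of these two sets has variance at most $p$. Let $\xi_i$ be independent Bernoulli variables with means $q_i$, and let $S=\{i:\xi_i=1\}$. It follows that $S$ and $\sigma([p])$ can be coupled with $\E|S\triangle\sigma([p])|=O(\sqrt m)$. So we may replace $A$ by $\E P_S$. From now on $\E$ refers to $\xi$.

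Put $R=H-\diag(q_i)$ and $\Xi=\diag(\xi_i+q_i-1)$. For $z\in[0,1]$, the matrix $zR+\Xi$ differs from $\diag(\xi_i-\frac12)$ by a matrix of norm at most $\frac12-c$. Hence
\begin{equation}\label{eq:inv}
\|(zR+\Xi)^{-1}\|\le1/c\qquad(0\le z\le1).
\end{equation}
With $T=(R+\Xi)^{-1}$ and $U=(H-H^2)^{1/2}$ we have
\[
P_S=H+UTU .
\]
Indeed, for $x\in\R^S$ we have $U\Sigma^{1/2}x=Hx=T^{-1}x$, so the right side fixes $\Sigma^{1/2}x$. For $y\in\R^{S^c}$ we have $U\Sigma^{-1/2}y=(I-H)y=-T^{-1}y$, so it annihilates $\Sigma^{-1/2}y$. Thus \eqref{eq:a} is equivalent to $\|\E T\|_2^2=o(m)$.

\emph{Step 3: a scalar criterion.} By the Schur complement formula, $T_{ii}=(h_i+\xi_i-1)^{-1}$, where $h_i$ does not depend on $\xi_i$. Also, the $i$th row of $T$ is $T_{ii}$ times a vector that does not depend on $\xi_i$. Along the path in \eqref{eq:inv}, $h_i$ starts at $q_i$ and stays at distance at least $c$ from $0$ and $1$. So $h_i\in[c,1-c]$, and the vector just mentioned is bounded.

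The mean of $T_{ii}$ over $\xi_i$ is $(q_i-h_i)/(h_i(1-h_i))$, and $(RT)_{ii}=1-\Xi_{ii}T_{ii}=(h_i-q_i)T_{ii}$. With $\beta=\sum_i\E(h_i-q_i)^2$ we obtain
\[
\|\E T\|_2^2\le C\beta,\qquad
4\beta\le\sum_i\E\frac{(h_i-q_i)^2}{h_i(1-h_i)}=-\Tr(R\,\E T)\le\sqrt m\,\|\E T\|_2 .
\]
So \eqref{eq:a} is equivalent to $\beta=o(m)$, and also to $\Tr(R\,\E T)=o(m)$.

\emph{Step 4: \eqref{eq:a} implies \eqref{eq:b}.} We have $R=RTR+(\Xi-\Xi T\Xi)$. Take expectations. The first term then has bounded entries and squared Frobenius norm $o(m)$. The diagonal entries of the second are $\E\,\Xi_{ii}(h_i-q_i)T_{ii}$, and their fourth powers sum to $O(\beta)$. Its off--diagonal entries are at most $\E|T_{ij}|$ in absolute value. It is therefore enough to prove that $\sum_{i\ne j}(\E T_{ij}^2)^2\le C\beta$.

Fix $j\ne i$, and let $T^0$ and $T^1$ be the values of $T$ for $\xi_j=0$ and $\xi_j=1$. By the Sherman--Morrison formula,
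\[
T^1_{ii}-T^0_{ii}=\frac{1-h_j}{h_j}\,(T^0_{ij})^2=\frac{h_j}{1-h_j}\,(T^1_{ij})^2 .
\]
Since $1\le T^0_{ii}T^1_{ii}\le C$, changing $\xi_j$ from $0$ to $1$ decreases $h_i$ by at least $cT_{ij}^2$. So $-\Cov(h_i,\xi_j)\ge c\,\E T_{ij}^2$. Bessel's inequality gives $\sum_j\Cov(h_i,\xi_j)^2\le\Var h_i$, and summing over $i$ proves the claim.

\emph{Step 5: \eqref{eq:b} implies \eqref{eq:a}.} By \eqref{eq:inv}, the functions
\[
f_m(z)=m^{-1}\,\E\Tr R(zR+\Xi)^{-1}
\]
are analytic and uniformly bounded in a fixed complex neighborhood of $[0,1]$. We need $f_m(1)\to0$. By Vitali's theorem it is enough that each Taylor coefficient at $0$ tends to zero. Let $Z=\Xi^{-1}$, which has mean zero, and let $M_k=R(ZR)^k$. The $k$th coefficient is $\pm m^{-1}\E\Tr(M_kZ)$. It therefore suffices to show that
\begin{equation}\label{eq:ind}
\sum_{i,j}\E(M_k)_{ij}^4=o(m)\qquad\text{for every }k .
\end{equation}
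For $k=0$ this is \eqref{eq:b}. We continue by induction, with constants that may depend on $k$.

Let $M_k^{(l)}$ be the value of $M_k$ after $\xi_l$ is flipped. The flip changes only the entry $Z_{ll}$, so expanding the product gives
\[
\big(M_k-M_k^{(l)}\big)_{ij}=\sum_{a,b<k}c_{ab}^{(l)}\,(M_a)_{il}(M_b)_{lj},
\]
with bounded coefficients. The moment form of the Efron--Stein inequality \cite[Chapter 15]{BLM} states that $\E(g-\E g)^4\le C\,\E\big(\sum_l(g-g^{(l)})^2\big)^2$ for any function $g$ of $\xi$. The matrix with entries $(M_b)_{lj}^2$ has bounded row and column sums, and hence bounded norm. Consequently
\[
\sum_{i,j}\E(M_k-\E M_k)_{ij}^4\le C\sum_{a<k}\sum_{i,l}\E(M_a)_{il}^4=o(m).
\]
Finally, $\E M_k=R\,\E(ZM_{k-1})$. Since $Z_{ll}$ is centered, the flip formula shows that the $l$th row of $\E(ZM_{k-1})$ has length at most $C\sum_{a<k}\E|(M_a)_{ll}|$. So $\|\E M_k\|_2^2=o(m)$ by the induction hypothesis. The entries of $\E M_k$ are bounded, and \eqref{eq:ind} follows.
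\end{proof}

\section{Performance and Choice of the Parameters}\label{sec:perf}

In this section $\Sigma$ and $m$ are again arbitrary, and $\Phi$ is built in $p$ steps. Put
\[
t=\Tr A^2=\Tr\big((\Sigma\tilde\Sigma)^2\big),\qquad \varphi(x)=\frac{x}{1-x/n}.
\]
For independent $P,P'$ with law $\mu$, the overlap $\Tr PP'$ has mean $t$. By the Efron--Stein inequality,
\begin{equation}\label{eq:overlap}
\Var(\Tr PP')\le p .
\end{equation}

\subsection{Estimation of the inverse covariance matrix}
We measure the error of an estimate $\Theta$ of $\Sigma^{-1}$ by the invariant loss $\mathcal L(\Theta)=\|\Sigma^{1/2}\Theta\Sigma^{1/2}-I\|_{NF}^2$. Define the statistic
\[
\hat\varphi=\kappa^{-2}\Big(\Tr\big((K\tilde K)^2\big)-\frac{p^2}n\Big).
\]

\begin{theorem}\label{thm:loss}
There is a random variable $\zeta$, with $\|\zeta\|_{L^r}\le C\sqrt r$ for $2\le r\le cn$, such that $|\hat\varphi-\varphi(t)|\le\zeta$ and, for all $s>0$,
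\[
\Big|\mathcal L(s\kappa\tilde K)-\Big(1-\frac{2sp}m+\frac{s^2\varphi(t)}m\Big)\Big|\le\frac{(s+s^2)\,\zeta}m .
\]
\end{theorem}

\begin{remark}
The main term is smallest at $s=p/\varphi(t)\le m/p$, where it equals
\[
1-\frac{p^2}m\Big(\frac1t-\frac1n\Big).
\]
To choose the parameters, take any list of at most $n^{10}$ pairs $(p,\theta)$ and a bound $s_0$ for $s$. Haar estimators may be included in the list. Select the entry and the value $s\le s_0$ that minimize $s^2\hat\varphi-2sp$. The theorem with $r=\log n$ shows that the resulting loss exceeds the smallest available loss by $O((1+s_0^2)\sqrt{\log n}/m)$ in expectation.
\end{remark}

\begin{remark}
Permutations can be strictly better than Haar matrices, even when all variances are equal. Let $\Sigma$ consist of $2\times2$ blocks with unit diagonal and correlation $\alpha\in(0,1)$. Let $\theta=1$ and $p/m\to q\in(0,1)$. For the hybrid estimator, the eigenvalues of $A$ tend to $q\pm\alpha q(1-q)$. For $\mathrm{invcov}_p$, the matrix $A$ is close to $H$, whose eigenvalues tend to $q\pm d$ with $d=\alpha(q(1-q)+d^2)>\alpha q(1-q)$. So the hybrid estimator has the smaller $t$, and hence the smaller limiting loss, for every $q$ and $\alpha$.
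\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Let $\bar G=\int G_P\,d\mu$. Then
\[
m\,\mathcal L(s\kappa\tilde K)=m-2s\kappa\Tr\bar G+s^2\kappa^2\Tr\bar G^2,\qquad \Tr\big((K\tilde K)^2\big)=\Tr\big((W\bar G)^2\big).
\]
By \eqref{eq:poinc} and Minkowski's inequality, each of the three traces is within $C\sqrt r$ of its mean in $L^r$. Lemma \ref{lem:one} gives $\kappa\,\E\Tr\bar G=p+O(1)$. Since $|\varphi''|\le C/n$ on $[0,p]$, \eqref{eq:overlap} shows that the mean of $\varphi(\Tr PP')$ is $\varphi(t)+O(1)$. Formulas \eqref{eq:A1} and \eqref{eq:A3} now give $\kappa^2\,\E\Tr\bar G^2=\varphi(t)+O(1)$ and $\E\hat\varphi=\varphi(t)+O(1)$.
\end{proof}

\subsection{Linear prediction}
Suppose that we also observe $y_i=w^Tx_i+z_i$, where the $z_i$ are independent $N(0,\sigma^2)$ noises. The vector $\hat w=\tilde K\cdot\frac1n\sum_iy_ix_i$ is the average of the least squares fits on the compressed variables. Let $(x,y)$ be a new observation.

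\begin{theorem}\label{thm:pred}
For all $\Sigma$, $w$ and $\sigma$,
\[
\E(y-\hat w^Tx)^2=\frac{\sigma^2+|(I-A)\Sigma^{1/2}w|^2}{1-t/n}+O\Big(\frac{\sqrt p}{n}\,\E y^2\Big).
\]
\end{theorem}

\begin{remark}
For uniform permutations this is the risk of complete subset regression with arbitrarily correlated Gaussian regressors. For $\Sigma=I$ we have $A=(p/m)I$, and we recover the large ensemble formula of \cite{LJB}.
\end{remark}

\begin{proof}
Treat the normalized noise as an additional whitened coordinate, and extend each $P$ by zero to $\R^{m+1}$. Put $b=(\Sigma^{1/2}w,\sigma)$, so that $|b|^2=\E y^2$. Given the data, the prediction error is $|\int(I-G_PW)b\,d\mu|^2$. By \eqref{eq:A2}, its mean is
\[
\iint\frac{b^T(I-P)(I-P')b}{1-\Tr(PP')/n}\,d\mu(P)\,d\mu(P')+O(|b|^2/n).
\]
By \eqref{eq:overlap}, replacing $\Tr PP'$ by $t$ costs $O(|b|^2\sqrt p/n)$.
\end{proof}

\subsection{Comments}
For the compressions considered here, the law of $\Phi$ affects the estimator only through the mean projection $A$, up to the error in Theorem \ref{thm:main}. Designing a method of this kind therefore amounts to choosing the map $\Sigma\mapsto\Lambda$. Haar matrices give a multiple of the identity, as in Theorem \ref{thm:haar}, while permutations also respond to strong correlations between individual coordinates.

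Our proofs use Gaussian data and require $p/n$ to stay away from $1$. We have not treated other distributions, or the range $p>n$, where the pseudo inverse in the definition of \cite{TW} becomes essential. We also do not know whether the logarithm in the operator norm bound is necessary.

\appendix
\section{Computing the Second Moments}\label{app}

Formulas of this kind are standard when $m$ is proportional to $n$ and the spectra are bounded; see for instance \cite{LPJBT}. We need them with an error that is uniform over $\mathcal B$ and independent of $m$.

\begin{proposition}
Let $B,B'\in\mathcal B$. Write $G=G_B$, $G'=G_{B'}$ and $\varphi=\varphi(\Tr BB')$, where $\varphi(x)=x/(1-x/n)$. Then
\begin{align}
\kappa^2\,\E\Tr GG'&=\varphi+O(1),\label{eq:A1}\\
\E\,(I-WG)(I-G'W)&=(1+\varphi/n)(I-B)(I-B')+O(1/n).\label{eq:A2}
\end{align}
If $B$ and $B'$ are projections, then also
\begin{equation}\label{eq:A3}
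\E\Tr(WGWG')=p^2/n+\kappa^2\varphi+O(1).
\end{equation}
\end{proposition}

\begin{proof}
We use \eqref{eq:loop} with several choices of $Y$. In each case only the first term on its right side matters. The other terms carry a factor $1/n$ or $e_B$. By Lemmas \ref{lem:norm} and \ref{lem:one}, they contribute $O(1)$ to the traces below, and $O(1/n)$ when tested against non--random unit vectors.

Take $Y=G'$, multiply by $B$ on the left, and take the trace. By \eqref{eq:basic},
\[
\E\Tr BG'-\kappa\,\E\Tr GG'=-\frac\kappa n\,\E\big(\Tr(GG')\Tr(BWG')\big)+O(1).
\]
By Lemma \ref{lem:one} and \eqref{eq:poinc}, we have $\kappa\,\E\Tr BG'=\Tr BB'+O(1)$, and $\Tr(BWG')=\Tr BB'+O(1)$ in $L^2$. Since $1-\Tr(BB')/n\ge\varepsilon$, we can solve for $\E\Tr GG'$. This proves \eqref{eq:A1}.

Next take $Y=I-G'W$, for which $dY=-G'(dW)Y$. Lemma \ref{lem:one} gives $\E Y=I-B'+O(1/n)$, and \eqref{eq:stein} with $F=Y$ gives $\E\,WY=\kappa\,\E Y+O(1/n)$. Now \eqref{eq:loop}, \eqref{eq:A1} and \eqref{eq:poinc} yield
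\[
\E\,(W-\kappa)GY=-\frac{\varphi}{\kappa n}\,\E\,WY+O(1/n)=-\frac\varphi n(I-B')+O(1/n).
\]
By \eqref{eq:basic}, $I-WG=(I-B)(I-(W-\kappa)G)$. This proves \eqref{eq:A2}.

Finally, for projections we have $\Tr WG'=p$. Take the trace of \eqref{eq:loop}, first with $Y=G'$ and then with $Y=WG'$. In the second case $dY=(I-WG')(dW)G'$. We obtain
\begin{align*}
\E\Tr(WGG')&=\kappa^2\,\E\Tr GG'+O(1),\\
\E\Tr(WGWG')&=\kappa^2\,\E\Tr(WGG')+\frac{\kappa p}n\,\E\Tr G+O(1).
\end{align*}
Since $\kappa\,\E\Tr G=p+O(1)$, formula \eqref{eq:A3} follows from \eqref{eq:A1}.
\end{proof}

\end{document}
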